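# How long online training sees only means and covariances: a sharp 3/2 law for networks with a narrow first layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully connected networks with high-dimensional inputs have been predicted to use only the means and covariances of their data. We determine how long this remains true under online stochastic gradient descent. The data are a mixture of arbitrary distributions on $\mathbb R^d$ that satisfy a Poincaré inequality, with nondegenerate class-dependent covariances and zero or randomly oriented means. The first layer has width $N\ll d$, and the later layers are arbitrary. We assume bounded backpropagated signals, learning rates at most of order $1/d$, bounded first-layer weights, and a small Gaussian component in the pre-activations. The covariances define an effective dimension $\kappa\le d$, which must be well above $d^{2/3}$. Up to powers of $N\log d$, test errors and expected gradients agree with those on Gaussian data to within $\kappa^{-1/2}$ for $\kappa^{3/2}$ steps, under every such learning-rate schedule. If the gradient noise exceeds $\kappa^{-5/4}$ in every trained direction, the agreement lasts for $e^{\sqrt\kappa}$ steps. The exponents $3/2$ and $5/4$ are optimal for $\kappa=d$ and for $d^{4/5}\le\kappa\le d/2$.

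## I. Introduction

A network can draw on correlations of every order in its data, yet it often behaves as if the data were Gaussian. Fischer et al. [1] made this observation quantitative by following cumulants through the layers. They argue that the first layer suppresses cumulants of order three and higher by powers of the input dimension $d$. From this they predict that fully connected networks with high-dimensional inputs are confined to means and covariances. On CIFAR-10, their model trained on these two statistics does at least as well as the network trained on the images.

The suppression argument requires that the weights not be aligned with the higher cumulants. Training is the process that aligns them. The prediction is therefore a statement about a phase of training, and the question is how long that phase lasts.

Two lines of work bear on this question. Goldt et al. [2, 3] established Gaussian equivalence under conditions on the weights, and conjectured that it holds along stochastic gradient descent (SGD) for data from deep generators. Gheissari and Jagannath [4] proved it along SGD for mixtures with independent coordinates, for a number of steps of order $d\log d$. Longer times have been reached in models with a few hidden directions [5–7], where a few overlaps measure what has been learned. General data have no such order parameter.

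Here we treat mixtures of arbitrary distributions that satisfy a Poincaré inequality, with zero or randomly oriented means. The covariances may be anisotropic and class-dependent, so the network can learn from them throughout. They enter through an effective dimension $\kappa$, which equals $d$ for whitened data and must be well above $d^{2/3}$. We consider a narrow first layer with bounded weights, updates of the standard size $O(1/d)$ or smaller, and slightly smoothed pre-activations. Up to powers of the width and of $\log d$, we prove three statements.

1. The Gaussian phase lasts at least $\kappa^{3/2}$ steps, whatever the later layers, the loss and the schedule.
2. It lasts at least $e^{\sqrt\kappa}$ steps if the gradient noise stays above $\kappa^{-5/4}$.
3. Neither $3/2$ nor $5/4$ can be improved.

Section II defines the setting. Section III states the first two results and outlines their mechanism. Section IV gives examples and the third result, and Section V discusses limitations and related work. The theorems are proved in the appendices.

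## II. Theoretical background

We write $|\cdot|$ for Euclidean and Frobenius norms. We write $\|\cdot\|$ for the operator norm, which for a multilinear map is the supremum over unit arguments. Fix the input dimension $d\ge3$, the first-layer width $N$, and a number $B\ge2$ that bounds the remaining constants of the problem. Put
$$\ell=NB\log d .$$

### A. Network and data

The first layer is a matrix $W\in\mathbb R^{N\times d}$, whose initial value $W_0$ has independent $\mathcal N(0,1/d)$ entries. Some rows may be *frozen*. They are never trained, and they represent teacher vectors or the directions of class means. The projection onto the trained rows is $\Pi$.

A sample consists of a component index $t$, which takes at most $B$ values, and an input
$$x=\mu_t+\xi,\qquad \xi=y+\sigma_1\omega,\qquad \mu_t=W_0^{\mathsf T}b_t .$$
The vectors $b_t$ are fixed, supported on the frozen rows, and satisfy $|b_t|\le B$. The vector $\omega$ is an independent standard Gaussian, and $0\le\sigma_1\le1$. The law of $(t,y)$ does not depend on $W_0$. Given $t$, the vector $y$ is centered and satisfies the Poincaré inequality
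$$\operatorname{Var}f(y)\le B\,\mathbb E|\nabla f(y)|^2 \tag{1}$$
for all locally Lipschitz $f$. We assume $\Sigma_t:=\operatorname{Cov}(\xi\mid t)\succeq I/B$. The *Gaussian clone* of the data is obtained by drawing $\xi$ from $\mathcal N(0,\Sigma_t)$ instead.

Condition (1) allows dependent coordinates. It holds for the output of every $\sqrt B$-Lipschitz generator with standard Gaussian input, which is the data model of [8]. It also holds for every log-concave law with bounded covariance, with $B=O(\log d)$ [9].

Apart from biases, the pre-activations are $W\mu_t+z$, where
$$z=W\xi+\sigma_0\zeta .$$
Here $\zeta$ is an independent standard Gaussian in $\mathbb R^N$, and $0\le\sigma_0\le1$. We call $W$ *regular* if
$$\|W\|\le B\qquad\text{and}\qquad \Gamma(W):=\sigma_0^2I+\sigma_1^2WW^{\mathsf T}\succeq I/B . \tag{2}$$
For noiseless neurons, $\sigma_0=0$, the second condition asks for a small Gaussian component in the data and a well-conditioned first layer. It holds automatically if $\sigma_0^2\ge1/B$.

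### B. Online training

At step $s$ a fresh sample is drawn and
$$W_{s+1}=(I-\Lambda_s)W_s-g_s\,x_s^{\mathsf T},\qquad g_s=g_s(z_s,t_s,\upsilon_s),\qquad |g_s|\le B/d . \tag{3}$$
The weight decay $\Lambda_s$ is diagonal, with entries in $[0,B/d]$. Both $g_s$ and $\Lambda_s$ vanish on frozen rows. The auxiliary variable $\upsilon_s$, for example label noise, is independent of everything else given $t_s$.

The function $g_s(\cdot)$ need only be measurable. Both it and $\Lambda_s$ may depend on the entire past in any way. We write $\mathbb E_s$ for the expectation given that past.

For ordinary SGD, $g_s$ is the learning rate times the derivative of the loss with respect to the first-layer pre-activations. Equation (3) thus covers any depth, any widths after the first layer, nonsmooth activations such as ReLU, and any optimizer in the later layers. Labels may depend on $t$ and on the pre-activations of frozen rows.

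We follow training up to the first time $\tau_*$ at which $W_s$ is not regular.

### C. Non-Gaussianity and effective dimension

Given $t$, the covariance of $z$ is $C_t=\sigma_0^2I+W\Sigma_tW^{\mathsf T}$. For the Gaussian clone, $z$ is Gaussian and $\mathbb E[\xi\mid z,t]$ is linear in $z$. We measure the failure of both properties by
$$\mathcal E(W)^2=\max_t\Big\{D_{\rm KL}\big(\operatorname{law}(z\mid t)\,\big\|\,\mathcal N(0,C_t)\big)+\mathbb E\big[|r|^2\,\big|\,t\big]\Big\},\qquad r=\mathbb E[\xi\mid z,t]-\Sigma_tW^{\mathsf T}C_t^{-1}z .$$
The first term concerns the forward pass and the second the backward pass. Cumulants of all orders contribute to both.

Even on Gaussian data, training multiplies the weights by products of the covariances. Let $\mathcal A_k$ be the linear span of $I$ and all products of at most $k$ of the matrices $\Sigma_t$.

**Definition.** The *effective dimension* is the largest integer $\kappa\ge0$ such that, for $k=\lceil\kappa^{3/2}/d\rceil$,
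$$\kappa\dim\mathcal A_k\le d\qquad\text{and}\qquad \kappa\|X\|^2\le|X|^2\quad\text{for all }X\in\mathcal A_k . \tag{4}$$

The second condition says that no filter of degree $k$ built from the covariances singles out fewer than $\kappa$ directions. The number $\kappa$ depends on the covariances alone.

## III. The Gaussian phase of training

### A. Lifetime under arbitrary schedules

**Theorem 1.** *There are absolute constants $\nu_0$ and $\nu\ge2\nu_0$ with the following property. In the setting of Section II, put*
$$n=\lfloor\ell^{-\nu}\kappa^{3/2}\rfloor,\qquad \varepsilon=\ell^{\nu_0}\kappa^{-1/2},$$
*and suppose that $n\ge d$. With probability at least $1-e^{-\sqrt\kappa}$,*
$$\mathcal E(W_\tau)\le\varepsilon\qquad\text{for all }\tau\le n\text{ with }\tau<\tau_* .$$

The probability is over the initialization and the training samples. If $N$ and $B$ are $d^{o(1)}$, the lifetime is $\kappa^{3/2-o(1)}$. Small powers of $d$ are also allowed for $N$ and $B$, at a proportional cost in the exponent.

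**Corollary.** *Let $W$ be a regular iterate with $\mathcal E(W)\le\varepsilon$, and let $\mathbb E^{\rm G}$ denote expectation under the Gaussian clone. For every measurable $f(z,t,\upsilon)$ with $|f|\le1$,*
$$|\mathbb Ef-\mathbb E^{\rm G}f|\le\sqrt2\,\varepsilon,\qquad\big|\mathbb E[fx]-\mathbb E^{\rm G}[fx]\big|\le\ell^{c}\varepsilon ,$$
*where $c$ is an absolute constant.*

*Proof.* Condition on $t$. The first bound is Pinsker's inequality. For the second, write
$$\mathbb E[fx]=\mu_t\mathbb Ef+\Sigma_tW^{\mathsf T}C_t^{-1}\mathbb E[fz]+\mathbb E[fr].$$
The last term has norm at most $\varepsilon$ and vanishes for the clone. Let $p$ and $\gamma$ be the two densities of $z$. By Cauchy–Schwarz,
$$\Big(\int|z|\,|p-\gamma|\Big)^2\le4\operatorname{tr}C_t\int(\sqrt p-\sqrt\gamma)^2\le4\varepsilon^2\operatorname{tr}C_t .$$
The norms of $\mu_t$, $\Sigma_t$, $W$ and $C_t^{\pm1}$ are bounded by powers of $\ell$. ∎

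The first bound covers the test error and every bounded gradient of the later layers. The second covers the $d$-dimensional gradients of the first layer. In particular, two equally likely classes with the same mean and covariance are classified at chance level throughout the Gaussian phase, however different their higher cumulants are.

### B. Gradient noise prolongs the phase

**Theorem 2.** *Under the assumptions of Theorem 1, the following holds with probability at least $1-e^{-\sqrt\kappa}$. We have $\mathcal E(W_\tau)\le\varepsilon$ for every $\tau\le e^{\sqrt\kappa}$ with $\tau<\tau_*$ such that*
$$\mathbb E_s[g_sg_s^{\mathsf T}]\succeq\eta^2\,\Pi\quad\text{for all }s<\tau,\qquad\text{where }\eta=\ell^{\nu}\kappa^{-5/4}. \tag{5}$$

For whitened data, the threshold $d^{-5/4}$ lies far below the customary learning rate $1/d$. At the customary rate, a network whose gradient noise stays nondegenerate and whose weights stay regular does not leave the Gaussian phase in any polynomial time.

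### C. Mechanism

We outline the argument, ignoring powers of $\ell$.

The Gaussian part of the expected update acts on the weights as a linear map with past-dependent coefficients. Transporting every update to time $\tau$ with these maps writes $W_\tau$ as the endpoint of a path. The increments of this path consist of sampling noise and a non-Gaussian drift. Let $u$ be the total length of the drift.

First, sampling noise does not find the non-Gaussian directions. A path made of noise alone has $\mathcal E\lesssim\kappa^{-1/2}$, and adding the drift gives
$$\mathcal E\lesssim\kappa^{-1/2}+u^2 .$$

Second, drift always comes with noise. A transported step of amplitude $\alpha$ has drift at most $\alpha\mathcal E$, and it adds at least $\kappa\alpha^2$ to the squared norm of the path. The endpoint is bounded, so $\sum\alpha^2\lesssim1/\kappa$. Cauchy–Schwarz then gives
$$u\lesssim\mathcal E\sqrt{n/\kappa}.$$

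Together these inequalities keep $u$ below $\kappa^{-1/4}$ as long as $n\ll\kappa^{3/2}$. Under (5), the trained rows forget their past within about $1/(\eta^2\kappa)\ll\kappa^{3/2}$ steps, so the argument can be restarted.

The transport depends on the future of each step. We handle this by proving the estimates with exponentially small failure probability, simultaneously for all possible transports.

## IV. Examples

### A. Mean coding, covariance coding and stationary data

*Isotropic components.* If every $\Sigma_t$ is a multiple of $I$, then $\kappa=d$. This includes teacher–student problems on whitened data. It also includes a high-dimensional XOR task whose four clusters are non-Gaussian and centered at plus and minus two frozen rows.

*Covariance coding.* Suppose that $\mathbb R^d$ is an orthogonal sum of subspaces of dimension at least $d'$, and that each $\Sigma_t$ is scalar on each subspace. Then $\kappa\ge d'$. For example, the covariance code of [1] repeated over $d/2$ pairs of coordinates,
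$$\Sigma_\pm=\begin{pmatrix}0.3&\pm0.25\\ \pm0.25&0.3\end{pmatrix}\otimes I_{d/2},$$
has $\kappa=d/2$.

*Signals and images.* Let the $\Sigma_t$ be convolutions of bounded range on a $q$-dimensional periodic lattice with $d$ sites. The elements of $\mathcal A_k$ have kernels supported on a common set of $O(k^q)$ sites. Hence $\dim\mathcal A_k=O(k^q)$, and Cauchy–Schwarz gives $\|X\|^2\le O(k^q)|X|^2/d$. Therefore $\kappa$ is at least of order $d^{4/5}$ for $q=1$ and $d^{3/4}$ for $q=2$. Up to powers of $\ell$, the Gaussian phase lasts at least $d^{6/5}$ and $d^{9/8}$ steps respectively. The higher cumulants need not be translation invariant. We do not claim that these last two exponents are optimal.

### B. Escape through third-order correlations

**Theorem 3.** *There are absolute constants $B$ and $c_0>0$ with the following property. Let $\kappa=d$, or let $\kappa$ be an integer with $d^{4/5}\le\kappa\le d/2$. There is an instance of Section II with $N=1$, $\sigma_0=0$, effective dimension $\kappa$, and two centered classes of equal covariance. It is trained by SGD on a squared error, with variable weight decay and constant learning rate $\eta=\kappa^{-5/4}/\log^2d$.*

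*With probability tending to one as $d\to\infty$, there is a time $\tau<\tau_*$ with $\tau=O(\kappa^{3/2}\log^2d)$ at which*
$$\big|\mathbb E[\sin z\mid t]\big|\ge c_0\quad\text{for both classes}.$$
*Moreover, $\mathbb E_sg_s^2\ge\eta^2/2$ for all $s<\tau$.*

For the Gaussian clone, $\mathbb E[\sin z\mid t]=0$. The exponent $3/2$ in Theorem 1 and the exponent $5/4$ in Theorem 2 are therefore optimal.

In the example, one skewed coordinate modulates the variance of $\kappa-1$ others by a relative amount of order $\kappa^{-1/2}$. This weak coupling is compatible with (1). It produces a drift of order $\kappa^{-1/2}+u^2$, which matches the bound of Section III C.

## V. Discussion

For online training of a narrow first layer, the prediction of [1] holds for polynomially more than $d$ samples once the effective dimension is large. Among data that satisfy a Poincaré inequality, the earliest possible departure from it occurs after about $\kappa^{3/2}$ samples, in the range of $\kappa$ covered by Theorem 3. Any departure in polynomial time, at regular weights, requires the gradient noise to become small in some trained direction.

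*Limitations.* The first layer must be narrow, and each sample is used once. Momentum and Adam in the first layer are not covered. We assume the regularity condition (2) and do not derive it. Class means and teacher vectors are random, which excludes their being aligned with the higher cumulants from the start; compare the acceleration by correlated latent variables in [6]. Isolated covariance eigenvalues make $\kappa$ small, so the theorems do not apply to unprocessed natural images.

We compare the data and their clone at the weights reached on the data. We do not claim that two separately trained networks stay close, or that deeper layers have Gaussian pre-activations.

*Relation to models with hidden directions.* A rank-one third-order signal takes online SGD about $d^2$ steps [5]. Partial traces [10] and smoothing of the loss [11] are known ways to do better, and the latter reaches $d^{3/2}$. In Theorem 3 the data supply the partial trace themselves. That sampling noise masks a weak drift is also the principle behind the lower bounds in [5–7]. The new element here is control of all non-Gaussian directions at once, while the network is learning from means and covariances.

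*Related works.* For a single random projection, Gaussian marginals go back to Diaconis and Freedman [12], and linear conditional means to Hall and Li [13]. The closest result along training is [4]. It allows heavier tails and deterministic delocalized means and needs no smoothing, but it requires independent coordinates and stops at times of order $d\log d$. Single neurons with product inputs are studied in [14], and SGD on anisotropic Gaussian mixtures in [15]. That networks learn statistics in order of increasing complexity was documented in [16] and analyzed for planted models in [17, 18]. Cumulant propagation at random weights is analyzed in [19].

*Outlook.* The main open cases are repeated passes over the data and a first layer of width comparable to $d$. In both, the family of possible training histories is too large for the union bound used here.

## Appendix A: Concentration tools

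**Conventions for Appendices A–D.** The letter $c$ denotes absolute constants, which may change from line to line and never depend on $\nu_0$ or $\nu$. We write $X\lesssim Y$ for $X\le\ell^cY$, and $\tilde O(Y)$ for a quantity of norm $\lesssim Y$. The constant $\nu_0$ is fixed in Appendix D, and $\nu$ is chosen last. Put
$$\rho=\kappa^{-1/4},\qquad\iota=\ell^{-\nu/2},\qquad H=10\sqrt\kappa .$$
From $\kappa\le d\le n$ we get $\rho\le\iota$. For large $\nu$, every $\tilde O(\iota)$ is therefore smaller than any prescribed $\ell^{-c}$. Also $\ell^c\le\sqrt\kappa$, and $d$ is large.

Applying (1) to $|f|^{p/2}$ and using Hölder's inequality gives $\|f\|_{L^p}^2\le\|f\|_{L^{p/2}}^2+\frac14Bp^2\|\nabla f\|_{L^p}^2$. By iteration,
$$\|f\|_{L^p}\le\|f\|_{L^2}+\sqrt B\,p\,\|\nabla f\|_{L^p}\qquad(p\ge2). \tag{A1}$$
In particular, Lipschitz functions have exponential tails about their means.

Call a random vector *admissible* if its law is a mixture of centered laws with Poincaré constant at most $B+1$. The vector $\xi$ is admissible.

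Call $Z\ge0$ *tame* if $\mathbb E\exp(Z/\ell^c)\le2$. Sums of $\ell^c$ tame variables are tame, and so are maxima of $\exp(\ell^c)$ of them. If $\xi$ is admissible and $X$ is a matrix with $|X|\le1$, then $|X\xi|$ is tame.

Let $0\le b\le1$ be random and $Z$ tame, with any dependence between them. Splitting according to whether $Z$ exceeds a large power of $\ell$ gives
$$\mathbb E\big[b^2(1+Z)^2e^{\theta Z}\big]\lesssim\mathbb Eb^2+d^{-10}\qquad(0\le\theta\le\ell^{-c}). \tag{A2}$$

Fix a component $t$. Let $S$ be the covariance of $y$, and let $G^{(m)}$ be its cumulant tensors. Define the Appell polynomials
$$A_m(y)=\nabla_u^m\,\frac{e^{u\cdot y}}{\mathbb Ee^{u\cdot y}}\Big|_{u=0}.$$
A *flattening* of a tensor is a matrix obtained by splitting its indices into two nonempty groups. The next lemma uses the iterated Poincaré argument of [20, 21].

**Lemma 1.** *For $m\le5$, $p\ge2$ and every tensor $X$ of order $m$,*
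$$\|\langle X,A_m(y)\rangle\|_{L^p}\le(\ell p)^c|X|.$$
*All flattenings of $G^{(3)}$ and $G^{(4)}$ have operator norm $\lesssim1$, and $\|G^{(5)}\|\lesssim1$.*

*Proof.* Allow $X$ to have additional free indices, and take it symmetric in the $m$ contracted ones. For $m\ge1$, the function $F=X[A_m(y)]$ is centered and has derivative $mX[A_{m-1}(y)]$. Apply (1) to the entries of $F$ and (A1) to $|F|$. This gives $\|F\|_{L^p}\le2\sqrt Bp\|DF\|_{L^p}$, with Frobenius norms on both sides. The first claim follows by induction.

The other claims follow by Cauchy–Schwarz from $G^{(m+1)}=\mathbb E[A_m(y)\otimes y]$ and from
$$G^{(4)}[X,X']=\mathbb E\big[\langle X,A_2\rangle\langle X',A_2\rangle\big]-2\operatorname{tr}(XSX'S),$$
which holds for symmetric matrices $X,X'$. ∎

The following is a special case of matrix concentration under a Poincaré inequality [22].

**Lemma 2.** *Let $X_i$ be matrices with at most $d^2$ rows and columns, such that $\|\sum X_iX_i^{\mathsf T}\|\le1$ and $\|\sum X_i^{\mathsf T}X_i\|\le1$. If $\xi$ is admissible, then $\|\sum\xi_iX_i\|$ is tame.*

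*Proof.* Condition on the mixture component and pass to symmetric dilations. By Jensen's inequality it suffices to treat $Y=\sum(\xi_i-\xi_i')X_i$, where $\xi'$ is an independent copy of $\xi$. For odd $q$ we have $\mathbb EY^q=0$. The Poincaré inequality, applied entrywise, gives
$$\mathbb E\operatorname{tr}Y^{2q}\le2(B+1)\sum_i\mathbb E\Big|\sum_{j<q}Y^jX_iY^{q-1-j}\Big|^2\le2(B+1)q^2\,\mathbb E\operatorname{tr}Y^{2q-2}.$$
The second step uses $|Y^jX_iY^{q-1-j}|^2\le\operatorname{tr}(X_i^2Y^{2q-2})$, which is the weighted arithmetic–geometric mean inequality in an eigenbasis of $Y$. Hölder's inequality now yields $\mathbb E\|Y\|^{2q}\le2d^2\,(2(B+1)q^2)^q$. ∎

**Lemma 3.** *Let $X_s$, $s<m\le d^2$, be matrices with at most $d^2$ rows and columns, where $X_s$ is revealed at step $s$. Suppose that $\|X_s\|\le b_sZ_s$, with $Z_s$ tame given the past. Suppose also that $0\le b_s\le b$ and $\sum\mathbb E_sb_s^2\le v$ for deterministic $b,v$. With probability at least $1-e^{-H}$, all partial sums of $X_s-\mathbb E_sX_s$ are $\tilde O(\sqrt{Hv}+Hb)$.*

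*Proof.* We use the method of [23]. Scale so that $b=1$, and let $Y_s$ be the symmetric dilation of $X_s-\mathbb E_sX_s$. Its norm is at most $b_s+(\mathbb E_sb_s^2)^{1/2}$ times a tame variable. Put $u_s=\mathbb E_s[\|Y_s\|^2e^{\theta\|Y_s\|}]$. By (A2), $\sum u_s\lesssim v+1$ for $\theta\le\ell^{-c}$.

We have $\|\mathbb E_se^{\theta Y_s}\|\le1+\theta^2u_s$. By the Golden–Thompson inequality, $e^{-\theta^2\sum u_j}\operatorname{tr}e^{\theta\sum Y_j}$ is a supermartingale. Outside an event of probability $2d^2e^{-2H}$, all partial sums therefore have norm at most $2H/\theta+\theta\sum u_s$. Take $\theta=\ell^{-c}\min\{1,\sqrt{H/(v+1)}\}$. ∎

## Appendix B: Dependence of the non-Gaussian part on the weights

Let $\gamma_C$ be the density of $\mathcal N(0,C)$ on $\mathbb R^N$. Fix a component $t$, a covariance $C$ and a point $z$. For $M\in\mathbb R^{N\times d}$ with $\Gamma_M:=C-MSM^{\mathsf T}\succ0$, define
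$$P(M)=\mathbb E\,\gamma_{\Gamma_M}(z-My),\qquad Q(M)=\mathbb E\big[y\,\gamma_{\Gamma_M}(z-My)\big]+SM^{\mathsf T}\nabla_zP(M).$$
For Gaussian $y$, the function $P$ is constant and $Q$ vanishes.

These functions control $\mathcal E$. Let $W$ be regular, and take $C=C_t$ and $M=W$, so that $\Gamma_M=\Gamma(W)$. As a function of $z$, $P$ is then the density of the centered pre-activations. Gaussian integration gives
$$P\,\mathbb E[\xi\mid z,t]=Q-\Sigma_tW^{\mathsf T}\nabla_zP,\qquad WQ=zP+C\nabla_zP .$$
Hence
$$\nabla_z\log(P/\gamma_C)=C^{-1}W\,Q/P,\qquad r=(I-\Sigma_tW^{\mathsf T}C^{-1}W)\,Q/P .$$
By the Gaussian logarithmic Sobolev inequality,
$$\mathcal E(W)^2\lesssim\max_t\mathbb E\big[|Q/P|^2\,\big|\,t\big]. \tag{B1}$$

Now fix any $C\succeq I/(2B)$ and $z$ with $\|C\|,|z|\lesssim1$. Put $\lambda=\gamma_C(z)$, so that $\lambda\ge\exp(-\ell^c)$. Let $\Omega$ be the set of $M$ with $|M|\le\ell^c$ and $\Gamma_M\succeq I/(4B)$. The symbol $D$ denotes differentiation in $M$ at fixed $C$ and $z$.

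**Lemma 4.**

1. *$P(0)=\lambda$, $Q(0)=0$ and $DQ(0)=0$.*
2. *On $\Omega$, the norms $\|D^jP\|$ for $j\le3$, the norms $\|D^jQ\|$ for $j\le4$, and the Frobenius norm $|DQ|$ are all $\lesssim P+\lambda$.*
3. *Fix $M\in\Omega$ and a linear map $T:\mathbb R^d\to\mathbb R^{N\times d}$ with $\|T\|\le1$. Let $\xi$ be admissible. Insert $T\xi$ into one argument of $D^jP$ for $j\in\{1,2\}$, or of $D^jQ$ for $j\in\{1,2,3\}$. The resulting map has norm at most $(P+\lambda)Z$, with $Z$ tame.*

*Proof.* Let $\psi(u)=\mathbb Ee^{u\cdot y-u\cdot Su/2}$ be the generating function with its Gaussian part removed. By Fourier inversion,
$$(P,Q)(M)=\int\frac{dv}{(2\pi)^N}\,e^{-iv\cdot z-v\cdot Cv/2}\,(\psi,\nabla\psi)(iM^{\mathsf T}v).$$
On $\Omega$ the integrand and its derivatives decay like a Gaussian, so we may differentiate under the integral. Since $\nabla\psi(0)=0$ and $\nabla^2\psi(0)=0$, part 1 follows.

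The derivatives $D^jP$ and $D^{j-1}Q$ involve $\nabla^j\psi$, with the rows of the directions as arguments. To compute $\nabla^j\psi$, expand the identity
$$\psi(u+h)=\mathbb E\Big[e^{u\cdot y-u\cdot Su/2}\,\frac{e^{h\cdot y}}{\mathbb Ee^{h\cdot y}}\Big]\,\psi(h)\,e^{-h\cdot Su}$$
in $h$. The Taylor series of $\log\psi(h)$ is $\sum_{l\ge3}G^{(l)}[h^{\otimes l}]/l!$, and powers of $v$ become derivatives in $z$. For $j\le5$ we thus obtain a sum of at most $N^c2^c$ tensor products, with bounded coefficients and permuted indices. Each product consists of:

- one factor $\mathbb E[A_m(y)\,\partial^\beta\gamma_{\Gamma_M}(z-My)]$, with $0\le m\le5$ and a multi-index $\beta$ of order at most $10$;
- at most one cumulant $G^{(l)}$, with $3\le l\le j$;
- some columns of $SM^{\mathsf T}$, each of norm $\lesssim1$.

We claim that the first factor has Frobenius norm $\lesssim P+\lambda$. For a tensor $X$ with $|X|=1$, put
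$$Y=|\langle X,A_m(y)\rangle|\;\big|(\partial^\beta\gamma_{\Gamma_M}/\gamma_{\Gamma_M})(z-My)\big| .$$
Lemma 1 and (A1) give $\|Y\|_{L^p}\le(\ell p)^c$. Both $\sup\gamma_{\Gamma_M}$ and $1/\lambda$ are at most $\exp(\ell^c)$. Take $p$ to be a large power of $\ell$. Markov's inequality then shows that, for large enough $c'$, the event $Y>\ell^{c'}$ contributes at most $\lambda$ to $\mathbb E[Y\gamma_{\Gamma_M}]$. Its complement contributes at most $\ell^{c'}P$. This proves the claim.

Part 2 follows from the claim and Lemma 1. For the bound on $|DQ|$, note that no cumulant factor occurs when $j=2$.

In part 3 we have $j\le4$, and a row of $T\xi$ is contracted with one factor of each product. If that factor is bounded in Frobenius norm, the contraction is bounded by that norm times a tame variable. Otherwise the factor is $G^{(3)}$ or $G^{(4)}$. Regard the contraction as a $d\times d$ or $d\times d^2$ matrix $\sum\xi_iX_i$. The two norms in Lemma 2 are at most the squared norms of flattenings, so they are $\lesssim1$. The operator norm of this matrix is therefore tame, and it dominates the multilinear norm. ∎

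## Appendix C: Paths driven by sampling noise

Consider an adapted sequence $M_0,\dots,M_m\in\mathbb R^{N\times d}$, with $m\le d^2$ and increments
$$\Delta_s=M_{s+1}-M_s=T_s\xi_s+e_s .$$
Given the past, $\xi_s$ is admissible, and $T_s$ lies in a known space of linear maps of dimension at most $N$. Both $T_s$ and $e_s$ may depend on $\xi_s$. Put $a_s=\|T_s\|+|e_s|$.

We call the path *diffuse* if $\Delta_s=0$ whenever $|M_s|>\ell^c$, and almost surely
$$a_s\lesssim\iota\kappa^{1/4}/d,\qquad\sum\mathbb E_sa_s^2\lesssim\rho^4,\qquad\sum|\mathbb E_s\Delta_s|\lesssim\rho . \tag{C1}$$

**Proposition.** *For a diffuse path, the following hold with probability at least $1-e^{-9\sqrt\kappa}$.*

*(a) $\max_s|M_s|^2+\sum_s\mathbb E_s|\Delta_s|^2\le3|M_m|^2+\tilde O(\iota)$.*

*(b) If $M_0=0$, then $\mathcal E(W)\lesssim\rho^2$ for every regular $W$ with $|W-M_m|\le\delta$, where $\delta=\exp(-\ell^c)$.*

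*The exponents in these conclusions depend only on those in the definition of a diffuse path.*

*Proof.* We discard at most $\exp(\ell^c)$ events, each of probability at most $e^{-H}$. First discard the events $|\xi_s|>\ell^c\sqrt d$, and let $\mathbf 1_s$ be the indicator of the complement. By (C1),
$$a_s\lesssim\rho^3,\qquad|\Delta_s|\mathbf 1_s\lesssim\iota\rho .$$
Lemma 3 gives the rule
$$\|X_s\|\le a_sZ_s\text{ with }Z_s\text{ tame}\quad\Longrightarrow\quad\text{all partial sums of }X_s-\mathbb E_sX_s\text{ are }\tilde O(\rho). \tag{C2}$$

Suppose that a seminorm of $T\xi$, determined by the past, is tame for every fixed $T$ of norm one. Expanding $T_s$ in an Auerbach basis of its space shows that the same seminorm of $T_s\xi_s$ is at most $\|T_s\|$ times a tame variable. We use this throughout. In particular, (C2) applies to every linear functional of $\Delta_s$ that is determined by the past and has norm $\lesssim1$.

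**Step 1: growth of the norm.** Let $S'$ be $I$ or the covariance of $y$ in one of the components. Apply (C2) and (C1) to the entries of $M_jS'\Delta_j^{\mathsf T}$. For all $s$ this gives
$$M_mS'M_m^{\mathsf T}=M_sS'M_s^{\mathsf T}+\sum_{j\ge s}\Delta_jS'\Delta_j^{\mathsf T}+\tilde O(\rho). \tag{C3}$$
Taking traces with $S'=I$ bounds both $|M_s|^2$ and $\sum|\Delta_j|^2$ by $|M_m|^2+\tilde O(\rho)$.

For variables $0\le Y_s\le b$ we have $\mathbb E_se^{-Y_s/b}\le e^{-\mathbb E_sY_s/(2b)}$. Hence $\sum\mathbb E_sY_s\le2\sum Y_s+2Hb$ outside an event of probability $e^{-H}$. Take $Y_s=|\Delta_s|^2\mathbf 1_s$, for which $Hb\lesssim\iota^2$. Removing the indicator changes each expectation by at most $d^{-10}$. This proves (a).

**Step 2: higher-order sums.** From now on $M_0=0$. Then $\max|M_s|$, $\sum|\Delta_s|^2$ and $\sum\mathbb E_s|\Delta_s|^2$ are all $\lesssim1$. For any given sequence of conditionally tame $Z_s$, we claim that
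$$\sum a_sZ_s|\Delta_s|\lesssim\rho^2,\qquad\sum a_s^2Z_s\lesssim\rho^4,\qquad\sum|\Delta_s|^3\lesssim\rho,\qquad\sum|\Delta_s|^4\lesssim\rho^2 . \tag{C4}$$
The last two bounds follow from $|\Delta_s|\lesssim\rho$.

In the first sum, insert $\mathbf 1_s$. By (A2) and Cauchy–Schwarz, the conditional means add up to $\tilde O(\rho^2)$. By (C2), the fluctuations are $\tilde O(\rho\cdot\rho)$. In the second sum, the means add up to $\tilde O(\rho^4)$ by (A2), and the fluctuations are $\tilde O(\rho^3\cdot\rho)$.

**Step 3: $P$ and $DQ$.** Fix $(t,C,z)$ as in Appendix B. Stop the path at the first time $s_1$ at which $P(M_s)>2\lambda$ or $\Gamma_{M_s}\succeq I/(2B)$ fails. For $s<s_1$, the segment from $M_s$ to $M_{s+1}$ lies in $\Omega$. On it $P+\lambda\le6\lambda$, because $\log(P+\lambda)$ has gradient $\tilde O(1)$ by Lemma 4.

Let $F$ be $P$ or $DQ$. Taylor's formula and Lemma 4 give
$$F(M_{s+1})-F(M_s)=DF(M_s)[\Delta_s]+\lambda\,\tilde O\big(a_sZ_s|\Delta_s|+|\Delta_s|^3\big).$$
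The linear term has norm at most $\lambda a_sZ_s$ and conditional mean $\tilde O(\lambda|\mathbb E_s\Delta_s|)$. By (C1), (C2) and (C4), for all $s\le s_1$,
$$|P(M_s)-\lambda|\lesssim\lambda\rho,\qquad\|DQ(M_s)\|\lesssim\lambda\rho . \tag{C5}$$
In particular, $P>2\lambda$ is never the reason for stopping.

**Step 4: $Q$.** Stop also at the first violation of the second bound in (C5). By Step 3, this changes nothing on the retained event. Expand $Q(M_{s+1})-Q(M_s)$ to third order, with a fourth-order remainder. By Lemma 4 and (C4), the terms of order two and higher add up to $\tilde O(\lambda\rho^2)$. By (C1) and (C5), so do the terms $DQ[\mathbb E_s\Delta_s]$. What remains is $\lambda V_s$, where
$$V_s=\sum_{j<s}Y_j,\qquad Y_j=\lambda^{-1}DQ(M_j)[\Delta_j-\mathbb E_j\Delta_j].$$

For fixed $T$ of norm one, the function $\xi\mapsto\lambda^{-1}|DQ[T\xi]|$ has mean $\tilde O(1)$ in each component, by the Frobenius bound of Lemma 4. Its Lipschitz constant is $\tilde O(\rho)$, by (C5). Therefore
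$$\lambda^{-1}|DQ[\Delta_j]|\lesssim a_j(1+\rho Z_j)$$
with $Z_j$ tame. Discard the events $Z_j>\ell^c\rho^{-2}$. Then $|Y_j|^2\lesssim a_j^2(1+Z_j)+\mathbb E_ja_j^2$, so (C1) and (C4) give $\sum|Y_j|^2\lesssim\rho^4$.

Let $h\ge1$, and stop $V$ when $|V_s|>h\rho^2$. Before that time, the linear functional $\lambda^{-1}V_j\cdot DQ(M_j)[\,\cdot\,]$ has norm $\lesssim h\rho^3$. By (C2), up to and including the stopping time,
$$|V_s|^2=2\sum_{j<s}V_j\cdot Y_j+\sum_{j<s}|Y_j|^2\le\ell^ch\rho^4 ,$$
where $c$ does not depend on $h$. For $h=2\ell^c$ the stopping cannot occur. Hence $|Q(M_s)|\lesssim\lambda\rho^2$ for all $s\le s_1$.

**Step 5: all $C$ and $z$.** Apply Steps 3 and 4 to every $t$ and to a $\delta$-net of the pairs $(C,z)$. The net has at most $\exp(\ell^c)$ points.

Let $W$ be as in (b), and let $C=C_t=\Gamma(W)+WSW^{\mathsf T}$. By (C3), for all $s$,
$$C-M_sSM_s^{\mathsf T}\succeq\Gamma(W)-\tilde O(\rho)\succeq 3I/(4B).$$
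For the nearest net point, the path is therefore never stopped. The functions $P$ and $Q$ are locally Lipschitz in $(M,C,z)$ with constant $\exp(\ell^c)$, and $\lambda\rho^2\ge\exp(-\ell^c)$. For small enough $\delta=\exp(-\ell^c)$, we obtain $|Q/P|\lesssim\rho^2$ at $W$ for all $|z|\le\ell^c$.

Choose the radius of this ball so that $z$ lies outside it with probability at most $d^{-10}$. We have $Q/P=\mathbb E[y\mid z,t]+SW^{\mathsf T}\nabla_z\log P$, and both terms are conditional expectations. Jensen's inequality gives $\mathbb E|Q/P|^4\lesssim d^2$. The exterior of the ball thus contributes $\tilde O(d^{-4})$ to (B1). This proves (b). ∎

## Appendix D: Proofs of Theorems 1 and 2

Let $\tau^\circ$ be the first time before $\tau_*$ at which $\mathcal E(W_s)>\varepsilon$, and let $\tau^\circ=\infty$ if there is none. Set $g_s=0$ and $\Lambda_s=0$ from time $\min(\tau^\circ,\tau_*)$ on. Call a time $\tau$ *live* if $\tau\le\tau^\circ$ and $\tau<\tau_*$. It suffices to prove the theorems for live times, since the first counterexample would be one.

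### 1. Linear response

Define linear operators on $\mathbb R^{N\times d}$ by
$$\mathcal L_sU=\mathbb E_s\big[g_s\,(b_t^{\mathsf T}U+z^{\mathsf T}C_t^{-1}U\Sigma_t)\big],\qquad\mathcal R_sU=(I-\Lambda_s)U-\mathcal L_sU .$$
Here $z$ and $C_t$ are those of $W_s$, and $\mathcal L_s=0$ once training has been halted. Since $\mu_t=W_s^{\mathsf T}b_t$, equation (3) becomes
$$W_{s+1}=\mathcal R_sW_s+\Xi_s,\qquad\Xi_s=\mathcal L_sW_s-g_sx_s^{\mathsf T},\qquad\mathbb E_s\Xi_s=-\mathbb E_s[g_sr^{\mathsf T}]. \tag{D1}$$

Put $\Phi_{\tau,s}=\mathcal R_{\tau-1}\cdots\mathcal R_s$. We have $\|\mathcal R_s-\mathrm{Id}\|\lesssim1/d$. For $\tau-s\le n$, the operator $\Phi_{\tau,s}$ and its inverse therefore have norm at most $\exp(\ell^cn/d)$.

Let $\mathfrak A$ be the span of the operators $U\mapsto YUX$ with $Y\in\mathbb R^{N\times N}$ and $X\in\mathcal A_k$, where $k$ is as in (4). Then $\dim\mathfrak A\le N^2d/\kappa$. Expand $\Phi_{\tau,s}$ in the differences $\mathcal R_j-\mathrm{Id}$. The terms of degree at most $k$ lie in $\mathfrak A$. Since $k\ge\ell^\nu n/d$,
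$$\operatorname{dist}(\Phi_{\tau,s},\mathfrak A)\le\sum_{j>k}\frac{(\ell^cn/d)^j}{j!}\le e^{-k}. \tag{D2}$$

For an operator $\Phi$ and a vector $g\in\mathbb R^N$, let $\Phi[g]$ be the map $v\mapsto\Phi(gv^{\mathsf T})$. Put
$$\alpha_s(\Phi)^2=\mathbb E_s\|\Phi[g_s]\|^2 ,$$
where the average is over a fresh sample with $\Phi$ held fixed.

**Lemma 5.** *Fix $\Phi$ and write $\alpha=\alpha_s(\Phi)$. Then $\Phi\Xi_s=T\xi_s+e$, with $T=-\Phi[g_s]$ and $|e|\lesssim\|T\|+\alpha$. Moreover,*
$$|\mathbb E_s\Phi\Xi_s|\le\varepsilon\alpha,\qquad\|\Phi\mathcal R_s\|\le\|\Phi\|+\tilde O(\alpha). \tag{D3}$$
*If $\|\Phi\|\le\sqrt d$ and $\operatorname{dist}(\Phi,\mathfrak A)\le d^{-10}$, then*
$$\kappa\alpha^2\lesssim\mathbb E_s|\Phi\Xi_s|^2+d^{-10}. \tag{D4}$$

*Proof.* Cauchy–Schwarz gives $\|\Phi\mathcal L_s\|\lesssim\alpha$. The decomposition and (D3) follow from this, from (D1), and from $\|I-\Lambda_s\|\le1$.

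For (D4), first let $\Phi\in\mathfrak A$. The rows of $\Phi[g]v$ then have the form $v^{\mathsf T}X_i$ with $X_i\in\mathcal A_k$, so (4) gives $\kappa\|\Phi[g]\|^2\le|\Phi[g]|^2$. Under the stated hypothesis we get $\kappa\|T\|^2\le2|T|^2+d^{-10}$.

For a fixed map $T'$, Lipschitz concentration and $\Sigma_t\succeq I/B$ give
$$|T'\xi|\ge B^{-1/2}|T'|-Z\|T'\|$$
with $Z$ tame. A single tame $Z$ works for all $T'\in\{\Phi[g]:g\in\mathbb R^N\}$. Indeed, the unit sphere of this space has a $1/d$-net with at most $(3d)^N$ points, and passing to the net costs at most $|\xi|/d+d^{-1/2}$.

Take $T'=T$ and use (A2). This gives
$$\kappa\alpha^2\lesssim\mathbb E_s|\Phi\Xi_s|^2+\alpha^2+d^{-10}.$$
The term $\alpha^2$ is absorbed on the left, because $\kappa\ge\ell^{2\nu}$. ∎

### 2. A finite family of paths

Realize each row of $W_0$ as a sum of $d$ independent vectors $\omega/d$, with $\omega$ standard Gaussian. Adding one such vector is a *preliminary step*. For this step $\mathcal R=\mathrm{Id}$, the input is $\omega$, and $-g$ is $1/d$ times a coordinate vector. Lemma 5 holds for preliminary steps, and they have mean zero.

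Fix a window $s_0\le\tau\le s_0+n$ and an operator $K$. Put
$$\Phi^K_s=K\mathcal R_{s_0}^{-1}\cdots\mathcal R_{s-1}^{-1}.$$
For deterministic $K$, the operator $\Phi_{s+1}^K$ is known before step $s$. We use three types of path. Each first reaches a point $KV$, and then takes the increments $\Phi^K_{s+1}\Xi_s$ for $s_0\le s<\tau$.

- **Type I.** The path starts at $KV$, with $V=W_{s_0}$.
- **Type II.** Here $s_0=0$. The path starts at $0$ and builds $KV$, with $V=W_0$, from preliminary steps transformed by $K$.
- **Type III.** The path starts at $0$ and builds $KV$ in the same way, with $V=(I-\Pi)W_0$.

For types II and III, the filtration first reveals the preliminary steps one by one, and then the remaining history up to $s_0$. By (D1), the endpoint is always
$$\Phi_\tau^KW_\tau-K(W_{s_0}-V). \tag{D5}$$

Let $\alpha_s$ be the amplitudes of the steps of the path. Define its *size* as the larger of $\max|M_s|$ and $(\kappa\sum\alpha_s^2)^{1/2}$.

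The path of interest belongs to the random operator $K^\circ=\Phi_{\tau,s_0}$, for which $\Phi_s^{K^\circ}=\Phi_{\tau,s}$. Let $R^\circ$ be its size and $M^\circ$ its endpoint. By (D3) and Cauchy–Schwarz,
$$\|\Phi_{\tau,s}\|\le\ell^{c_1}\max(1,R^\circ)\sqrt{n/\kappa}\qquad(s_0\le s\le\tau), \tag{D6}$$
with an absolute constant $c_1$.

For a level $1\le R\lesssim1$, *halt* a path just before the first step at which one of the following holds:

- the current point has norm greater than $2R$;
- the sum $\kappa\sum\alpha_s^2$, including that step, exceeds $4R^2$;
- the operator applied in that step has norm greater than $2\ell^{c_1}R\sqrt{n/\kappa}$.

For deterministic $K$, the halted path is diffuse. The first two bounds in (C1) follow from Lemma 5 and $\sqrt{n/\kappa}\le\iota\kappa^{1/4}$. The third follows from (D3) and $\nu\ge2\nu_0$:
$$\sum|\mathbb E_s\Delta_s|\le\varepsilon\sqrt n\cdot2R/\sqrt\kappa\le2R\,\ell^{\nu_0}\iota\rho\le2R\rho .$$

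Discard the event, of probability at most $e^{-H}$, that some preliminary vector has $|\omega|>d$. For live $\tau$, the points, operators and size of an unhalted path are then Lipschitz in $K$, with constant $\exp(\ell^cn/d)$.

Take a net of the ball of radius $\exp(\ell^cn/d)$ in $\mathfrak A$, with mesh $\exp(-\ell^{c'}n/d)$ for a large constant $c'$. The value of $c'$ affects only the final choice of $\nu$. By (D2), every $K^\circ/R$ with $R\ge1$ has a net point that reproduces its points, operators and size to within $d^{-20}\delta$. The logarithm of the cardinality of the net is
$$\lesssim\frac d\kappa\cdot\frac nd\le\ell^{-\nu}\sqrt\kappa ,$$
so it is at most $\sqrt\kappa$.

Apply the Proposition to all net points, all windows with $\tau\le e^{\sqrt\kappa}$, all three types, and two levels: $R=1$ and the level $R_1$ fixed below. With probability at least $1-e^{-\sqrt\kappa}$, all its conclusions hold. The rest of the proof is deterministic on this event.

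### 3. The endpoint controls the path

We claim that, for live $\tau$,
$$R^\circ\lesssim1+|M^\circ|. \tag{D7}$$
Assume $R^\circ>1$, and take the net point that approximates $K^\circ/R^\circ$. Its path has size between $1/2$ and $2$. By (D6), it is not halted at level $1$. By (D2) and (D6), its operators satisfy the hypotheses of (D4).

Part (a) of the Proposition and (D4) now give
$$1\lesssim|M^\circ|^2/(R^\circ)^2+\iota .$$
The term $\iota$ is negligible, and (D7) follows.

Fix $R_1=\ell^c$ so that (D7) gives $R^\circ\le R_1$ whenever $|M^\circ|\le B\sqrt N+1$. Suppose that $\tau$ is live and that a path of type II or III has
$$|M^\circ-W_\tau|\le\delta/2 . \tag{D8}$$
The path of the net point that approximates $K^\circ$ is then not halted at level $R_1$, and it ends within $\delta$ of $W_\tau$. Part (b) of the Proposition gives $\mathcal E(W_\tau)\le\ell^{c}\kappa^{-1/2}$, with $c$ independent of $\nu_0$ and $\nu$. We define $\nu_0$ to be this exponent.

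For $\tau\le n$, the type II path has $M^\circ=W_\tau$ by (D5). Thus (D8) holds, and Theorem 1 is proved. ∎

### 4. Loss of memory

Let $\tau>n$ be live, and suppose that (5) holds before $\tau$. Let $\mathbf e_i$ be the coordinate vector of a trained row. For every unit vector $v$, condition (5) gives
$$\mathbb E_s|\Phi(g_sv^{\mathsf T})|^2\ge\eta^2|\Phi(\mathbf e_iv^{\mathsf T})|^2 .$$
Hence $\alpha_s(\Phi)^2\ge\eta^2\|\Phi\Pi\|^2/N$.

Put $n_1=\lceil\iota n\rceil$, and let $n_1\le\tau'\le\tau$. The type I path on the window $[\tau'-n_1,\tau']$ ends at $W_{\tau'}$. By (D7),
$$\sum_{\tau'-n_1<s\le\tau'}\|\Phi_{\tau',s}\Pi\|^2\lesssim\frac1{\eta^2\kappa}\le2\iota^2n .$$
Some $s$ in this range therefore satisfies $\|\Phi_{\tau',s}\Pi\|\le1/2$.

Every $\mathcal R_s$ preserves the space of matrices whose frozen rows vanish. Thus $\Phi_{\tau',s'}\Pi=\Phi_{\tau',s}\Pi\,\Phi_{s,s'}\Pi$ for $s'\le s$. Starting from $\tau$, repeat the preceding step $\lfloor1/(2\iota)\rfloor$ times. This produces a time $s_0\ge\tau-n$ with
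$$\|\Phi_{\tau,s_0}\Pi\|\le2^{-\lfloor1/(2\iota)\rfloor}.$$
By (D5), the type III path on $[s_0,\tau]$ ends at $W_\tau-\Phi_{\tau,s_0}\Pi W_{s_0}$. For large $\nu$ this satisfies (D8), and Theorem 2 is proved. ∎

## Appendix E: Proof of Theorem 3

In this appendix, $c$ and the constants in $O(\cdot)$ are absolute, and $d\to\infty$.

### 1. The data

Let $u$ be the increasing affine function of $U^2$, with $U$ uniform on $[0,1]$, that has mean $0$ and variance $1/2$. It is bounded, it satisfies a Poincaré inequality, and $c_3=\mathbb Eu^3>0$. Let $t=\pm1$ be uniform, take $\mu_t=0$ and $\sigma_1^2=1/2$, and set
$$y=t\,\Big(u,\ \sqrt{\tfrac12+u/\sqrt\kappa}\;\omega',\ 0\Big)\in\mathbb R\oplus\mathbb R^{\kappa-1}\oplus\mathbb R^{d-\kappa},$$
where $\omega'$ is an independent standard Gaussian. Both classes have covariance $\Sigma=I_\kappa\oplus\frac12I_{d-\kappa}$, so the effective dimension is $\kappa$.

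We check (1) for $t=1$; the other class is its reflection. Given $u$, the second block is Gaussian, with Poincaré constant at most $1$. Its Fisher information with respect to $u$ is at most $8$. Hence
$$\Big|\frac{d}{du}\mathbb E[F\mid u]\Big|^2\le2\,\mathbb E[(\partial_1F)^2\mid u]+16\operatorname{Var}(F\mid u).$$
The law of total variance and the Poincaré inequality for $u$ now give (1) with an absolute constant.

### 2. The network and its mean update

The first layer is one neuron, $z=w\cdot x$. The output is $(\sin z,\cos z)$ and the target is $(-t,-1)$. Half the squared error is $\frac32+t\sin z+\cos z$. Thus $g_s=\eta(t\cos z-\sin z)$, and $|g_s|\le2\eta\le2/d$.

Write $w=(m,w',w'')$ according to the three blocks, and put
$$\theta=e^{-w\cdot\Sigma w/2},\qquad\beta=|w'|^2/(2\sqrt\kappa).$$
Gaussian integration gives
$$\chi(w):=\mathbb Ee^{itz}=\theta\,e^{m^2/4}\,\mathbb Ee^{(im-\beta)u}=\theta\exp\Big(-\frac{im\beta}2+\frac{\beta^2}4+\frac{c_3}6(im-\beta)^3+O(|im-\beta|^4)\Big), \tag{E1}$$
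with an analytic remainder. The expected loss is $\frac32+\theta f(m,\beta)$, where $\theta f=\operatorname{Re}\chi+\operatorname{Im}\chi$.

We work in the region $\mathcal D=\{|m|\le m_*,\ |w|\le3\}$, where $m_*$ is a small constant. There $\theta\ge c$. With $E=(|m|+\beta)(m^2+\beta)$, equation (E1) gives
$$f=1+O(E),\qquad\partial_mf=-\tfrac12(\beta+c_3m^2)+O(E),\qquad\partial_\beta f=O(|m|+\beta).$$

The mean increments of $v=(m,w')$ and of $w''$ are therefore
$$(\eta\theta-\Lambda)v+\eta\,(h,h')\qquad\text{and}\qquad(\eta\theta f/2-\Lambda)w'' ,$$
where $|h|+|h'|=O(m^2+\kappa^{-1/2})$. If in addition $|w'|\ge1/2$, then
$$h\ge c\,(m^2+\kappa^{-1/2}),\qquad|h'|=O(m_*h). \tag{E2}$$

Training has two stages. In the first, $\Lambda_s=\eta\theta_s/2$. This stage ends when
$$F_s=\prod_{j<s}(1+\eta\theta_j-\Lambda_j)$$
reaches $\sqrt{d/\kappa}$. Inside $\mathcal D$ this takes $O(\eta^{-1}\log d)$ steps, and the stage is empty if $\kappa=d$. In the second stage, $\Lambda_s=\eta\theta_s$, so $F_s$ is constant. The weight decay depends only on the variances of the pre-activation.

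### 3. Fluctuations

Run $n'=O(\kappa^{1/4}/\eta)$ steps, and stop on leaving $\mathcal D$. Put $\tilde v_s=\sqrt{d/\kappa}\,v_s/F_s$. In the first stage, each coordinate of $v$ is at most that of $\tilde v$ in absolute value. In the second stage, $v=(1+O(\eta))\tilde v$.

The following statements hold with probability tending to one.

- Initially, the first coordinate of $\tilde v$ is at most $\kappa^{-2/5}$ in absolute value, and the remaining block has norm $1+o(1)$. Also $|w''|^2=1-\kappa/d+o(1)$.
- The martingale part of $\tilde v$ stays $o(1)$ in norm, and its first coordinate stays below $\kappa^{-1/2}$ in absolute value. This follows from Doob's inequality, because $d\le\kappa^{5/4}$ and each coordinate has second moment
$$O\big(\eta(d/\kappa)\log d+\eta^2n'\big)=O\big(1/(\kappa\log d)\big).$$
- The martingale part of $|w''|^2$ stays $o(1)$, because its second moment is $O(n'(\eta^2+\eta^4d^2))=o(1)$.

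### 4. Escape

In the first stage, as long as $|m|\le\kappa^{-1/3}$, the accumulated drift of $\tilde v$ is
$$O\big(\sqrt{d/\kappa}\;\kappa^{-1/2}\log d\big)=o(\kappa^{-1/3}).$$
The accumulated drift of $|w''|^2$ is $O((\kappa^{-1/2}+\eta d)\log d)=o(1)$. The stage therefore ends inside $\mathcal D$, with $|m|\le\kappa^{-1/3}$ and $|w'|=1+o(1)$.

In the second stage, the drift of $|w''|^2$ is at most $-c\eta|w''|^2+O(\eta^2d)$. It is negative when $|w''|\ge1$, so $|w''|^2\le2$ throughout.

Let $\bar m=\eta\sum h$ be the drift of $m$ accumulated in this stage. Then $|m-\bar m|\le2\kappa^{-1/3}$. By (E2), the accumulated drift of $w'$ is $O(m_*^2)$. For small $m_*$ we thus keep $1/2\le|w'|\le3/2$, and the path can leave $\mathcal D$ only through $m>m_*$. Until then, (E2) gives
$$\bar m_{s+1}-\bar m_s\ge c\eta\,(\bar m_s^2+\kappa^{-1/2}).$$
So $\bar m$ reaches $\kappa^{-1/4}$ within $O(\kappa^{1/4}/\eta)$ steps. Doubling from a value $a$ then takes $O(1/(a\eta))$ steps, and these times sum geometrically. If the constant in $n'$ is large enough, the path leaves $\mathcal D$ at a time $\tau\le n'=O(\kappa^{3/2}\log^2d)$, with $m=m_*+o(1)$.

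At that time, (E1) gives
$$\mathbb E[\sin z\mid t]=t\operatorname{Im}\chi(w)=-t\,\theta\,\big(c_3m_*^3/6+O(m_*^4)+o(1)\big),$$
which is bounded away from zero.

Up to time $\tau$ we have $1/2\le|w|\le3$, so $\tau<\tau_*$ for a suitable absolute $B$. Finally, inside $\mathcal D$,
$$\mathbb E_sg_s^2=\eta^2\big(1-\operatorname{Im}\chi(2w_s)\big)\ge\eta^2/2 .$$
This proves Theorem 3. ∎
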